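\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,dsfont,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem*{remk}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Copulas Concentrated on Graphs of\\ Arbitrary Implicit Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sumetkijakan showed that a bivariate copula $C$ is concentrated on the graph of an equation $f(x)=g(y)$, with $f$ and $g$ measure-preserving Borel functions, exactly when two $\sigma$-algebras associated with $C$ are non-atomic. We remove the measurability assumption. A copula $C$ is concentrated on the graph of $\alpha(x)=\beta(y)$ for some functions $\alpha$ and $\beta$ with Lebesgue null level sets if and only if all generalized Markov products of $C,C^t,C,\dots,C^t,C$ are singular.

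This follows from a duality formula. The total variation distance from any copula $D$ to these products is the largest outer probability with which $D$ violates an equation satisfied by $C$. The Borel equations, in turn, determine the closure of the products in the uniform and modified Sobolev norms. We deduce that every extreme copula, and every copula whose support has lower box dimension one, lies on such a graph, with $\alpha$ and $\beta$ possibly non-measurable. For self-similar copulas we determine the products exactly.
\end{abstract}

\section{Introduction}

Two random variables $X$ and $Y$, uniform on $[0,1]$, are \emph{implicitly dependent} if $f(X)=g(Y)$ almost surely for some measure-preserving Borel functions $f$ and $g$. The notion includes complete dependence in either direction, and it is a continuous counterpart of the common information of G\'acs and K\"orner \cite{GK}. Building on the work of Darsow and Olsen \cite{DO} on idempotent copulas, Sumetkijakan attached two $\sigma$-algebras to each copula $C$. He proved that $C$ is concentrated on the graph of such an equation if and only if both are non-atomic \cite[Theorem 4.6]{Sum}. Later work has determined which of these copulas are products of a left invertible and a right invertible copula \cite{PS,CS}. Classes of them have also been represented as generalized Markov products of such factors; see \cite{Pan} and \cite[Section 3.4]{YSSS}.

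These results concern Borel functions, and that restriction hides some very rigid dependence. Let $Y$ be $X$ or $X+\theta \pmod 1$ according to a fair coin, with $\theta$ irrational. The associated $\sigma$-algebras are trivial, as they are under independence. Yet $X$ and $Y$ always lie in the same orbit of the rotation, so $\alpha(X)=\alpha(Y)$ for a function $\alpha$ with countable level sets. Even extreme copulas can have totally atomic $\sigma$-algebras \cite{PSS}.

We characterize the copulas that satisfy an equation $\alpha(X)=\beta(Y)$ in which $\alpha$ and $\beta$ have null level sets and are otherwise arbitrary. The role of the $\sigma$-algebras is taken by the set $\G(C)$ of all generalized Markov products of $C,C^t,C,\dots,C^t,C$. Such an equation holds if and only if every member of $\G(C)$ is singular. It can be chosen Borel if and only if every uniform limit of members of $\G(C)$ is singular (Theorem \ref{thm:main}).

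Behind this are two results on arbitrary pairs of copulas $C$ and $D$. The first (Theorem \ref{thm:duality}) is the formula
\[
 \inf_{P\in\G(C)}\norm{\mu_P-\mu_D}_{TV}=\max\ \mu_D^{*}\set{(x,y)\colon\alpha(x)\neq\beta(y)},
\]
where $\mu_D^*$ is the outer measure induced by $D$ and the maximum is over all equations satisfied by $C$. The maximum is attained by a congruence between Borel functions modulo one explicit subgroup of $\R$, the same for all copulas. The second (Theorem \ref{thm:borel}) says that $D$ satisfies all the Borel equations of $C$ if and only if it lies in the uniform closure, or equivalently the Sobolev closure, of $\G(C)$. Thus a non-atomic copula generates every other copula on its smallest Borel implicit graph.

The wider class is much larger than the Borel one. It contains all extreme copulas, which strengthens Lindenstrauss's theorem \cite{Lin} that they are singular. It also contains copulas with arbitrarily small maximal correlation that give no mass to any Borel implicit graph. For the self-similar copulas of \cite{FNR}, on the other hand, the two classes agree, and the sufficient condition of \cite[Theorem 5.5]{Sum} is necessary even for non-measurable equations.

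Three ideas in the proofs come from elsewhere. Null sets are produced by Kellerer's duality \cite{Kel}, used as in optimal transport \cite{BGMS,BC}. The exchange argument of Section \ref{sec:chains} is a version for couplings of the generation of full groups by involutions; compare Kittrell and Tsankov \cite{KT}. The reduction to a single subgroup adapts Rosendal's theorem \cite{Ros} that $\sigma$-compact equivalence relations reduce to equality of sequences modulo $\ell^\infty$.

Section \ref{sec:background} fixes notation and recalls what we need. Section \ref{sec:chains} introduces the chains associated with a copula. Section \ref{sec:wide} proves the duality formula and the characterization, and Section \ref{sec:applications} contains the applications.

\section{Background on copulas and generalized Markov products}\label{sec:background}

Write $I=[0,1]$, $\mathscr{B}$ for its Borel sets, and $\lambda$, $\lambda^2$ for Lebesgue measure on $I$, $I^2$. A \emph{copula} $C$ is the distribution function of a pair $(X,Y)$ of variables uniform on $I$. We write $(X,Y)\sim C$, denote the law of the pair by $\mu_C$, and let $C^t$ be the copula of $(Y,X)$. The copula $\Pi$ has $\mu_\Pi=\lambda^2$, and $C$ is \emph{singular} if $\mu_C\perp\lambda^2$. The Markov operator of $C$ is $T_C\psi(x)=\mathbb{E}[\psi(Y)\mid X=x]$, with adjoint $T_{C^t}$. A general reference is \cite{DS}.

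Besides the uniform norm, we use the total variation distance $\norm{\mu-\nu}_{TV}=\sup_B|\mu(B)-\nu(B)|$ and the modified Sobolev norm,
\begin{equation}\label{eq:sobolev}
 \norm{C-D}_S^2=\int_0^1\Big(\norm{(T_C-T_D)\one_{[0,v]}}_2^2+\norm{(T_C^*-T_D^*)\one_{[0,v]}}_2^2\Big)\,dv .
\end{equation}
Sobolev convergence of copulas implies uniform convergence. For $R,S\in\mathscr{B}$, the map $C\mapsto\mu_C(R\times S)$ is continuous in the uniform norm, as one sees by approximating $R$ and $S$ by finite unions of intervals.

For arbitrary $\alpha,\beta\colon I\to\R$, put $\graph\set{\alpha=\beta}=\set{(x,y)\colon\alpha(x)=\beta(y)}$. We say that $C$ \emph{satisfies} $\alpha=\beta$ if this graph contains a Borel set of $\mu_C$-measure one. By regularity, that set may be taken $\sigma$-compact. An \emph{implicit dependence copula} is one that satisfies $f=g$ for some measure-preserving Borel $f,g\colon I\to I$; no factorization is required.

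The $\sigma$-algebras $\sigma_C$ and $\sigma_C^*$ of \cite{Sum} consist respectively of the sets $S$ and the sets $R$ that occur in an identity $T_C\one_S=\one_R$. This identity says exactly that $C$ satisfies $\one_R=\one_S$. In particular the two $\sigma$-algebras are isomorphic modulo null sets. We quote the main theorem of \cite{Sum} in the following form.

\begin{thm}[{\cite[Theorem 4.6 and its proof]{Sum}}]\label{thm:source}
A copula $C$ is an implicit dependence copula if and only if $\sigma_C$ is non-atomic. In that case $f$ and $g$ can be chosen so that $g^{-1}(\mathscr{B})=\sigma_C$ modulo null sets.
\end{thm}

A \emph{generalized Markov product} of $C$ and $D$ is the copula of $(U,W)$ for any triple with $(U,V)\sim C$ and $(V,W)\sim D$. By Sklar's theorem for the conditional laws given $V$, these are the copulas
\[
 (u,v)\longmapsto\int_0^1A_t\big(\partial_2C(u,t),\partial_1D(t,v)\big)\,dt ,
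\]
where $(A_t)$ is a measurable family of copulas \cite{DKQS,AR}. The choice $A_t=\Pi$ gives the ordinary product $C*D$. Only the probabilistic definition is used below. We often \emph{glue} two laws with a common marginal, by making the remaining variables conditionally independent given the common one.

The next lemma is the compact case of a consequence of Kellerer's duality \cite{Kel,BGMS}. We include its short proof.

\begin{lem}\label{lem:kellerer}
Let $p_i\colon\Gamma\to\Omega_i$, $1\le i\le r$, be continuous maps between non-empty compact metric spaces, and let $\nu_i$ be a finite Borel measure on $\Omega_i$. Then one of the following holds.
\begin{enumerate}
\item There are a probability measure $\pi$ on $\Gamma$ and $m<\infty$ such that $\pi\circ p_i^{-1}\le m\nu_i$ for all $i$.
\item There are Borel sets $N_i$ with $\nu_i(N_i)=0$ and $\Gamma=\bigcup_ip_i^{-1}(N_i)$.
\end{enumerate}
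\end{lem}
\begin{proof}
Suppose that 1 fails, and fix $k\ge1$. The tuples $(\pi\circ p_i^{-1})_i$ form a weak$^*$ compact convex set. It is disjoint from the weak$^*$ closed convex set of tuples of signed measures $(\eta_i)$ with $\eta_i\le2^k\nu_i$. Separate the two sets strictly by continuous functions $\varphi_{i,k}$. As the $\eta_i$ are not bounded below, these functions are non-negative, and after scaling
\[
 2^k\sum_i\int\varphi_{i,k}\,d\nu_i<1=\min_\Gamma\sum_i\varphi_{i,k}\circ p_i .
\]
The sets $N_i=\limsup_k\set{\varphi_{i,k}\ge1/r}$ are null by the Borel--Cantelli lemma. Their preimages cover $\Gamma$ by the pigeonhole principle.
\end{proof}

\section{Associated chains}\label{sec:chains}

Fix a copula $C$ and write $\mu=\mu_C$. A \emph{self-coupling} is the law of a pair $(Z,Z')$ of points of $I^2$, each with law $\mu$. The law of $(Z,Z)$ is denoted by $\Delta$. For a measure $\nu$ on pairs, $\nu^t$ is its image when the two entries are exchanged.

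\begin{defn}
A \emph{path} is a sequence $z_0,\dots,z_{2n}$ in $I^2$ of the form
\[
 (x_0,y_0),\ (x_1,y_0),\ (x_1,y_1),\ (x_2,y_1),\ \dots,\ (x_n,y_n).
\]
Let $\Gamma_n$ be the compact set of these paths. A \emph{chain} is a probability measure on some $\Gamma_n$ under which every $z_i$ has law $\mu$. A \emph{partial chain} is a finite measure on some $\Gamma_n$ whose $z_i$-marginals are all bounded by a multiple of $\mu$. The \emph{end law} of either is its image under $(z_0,z_{2n})$.

We denote by $\RR$ the set of end laws of chains, and by $\G_n(C)$ the set of copulas of $(x_0,y_n)$ under chains on $\Gamma_n$. Finally, $\G(C)=\bigcup_n\G_n(C)$.
\end{defn}

By repeated gluing, $\G_n(C)$ is exactly the set of iterated generalized Markov products of the $2n+1$ factors $C,C^t,\dots,C^t,C$.

\begin{exam}
We always have $\G_0(C)=\set{C}$. If $Y$ is a one-to-one function of $X$, then $\G(C)=\set{C}$. At the other extreme, $\G_1(\Pi)$ contains every copula $D$: take $(x_0,y_1)\sim D$, and let $y_0$ and $x_1$ be uniform and independent of each other and of this pair.
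\end{exam}

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item Let $Z_0,\dots,Z_r$ have law $\mu$. Suppose that for each $s$ the points $Z_{s-1}$ and $Z_s$ agree in a coordinate that depends only on $s$. Then the law of $(Z_0,Z_r)$ is in $\RR$.
\item If the laws of $(Z,Z')$ and $(Z',Z'')$ are in $\RR$, then so are those of $(Z',Z)$ and $(Z,Z'')$.
\item The class of end laws of partial chains contains $\Delta$. It is closed under finite sums, under $\nu\mapsto\nu^t$, and under multiplication by bounded non-negative Borel functions.
\end{enumerate}
\end{prop}
\begin{proof}
A sequence as in 1, for instance a reversed path, becomes a path when suitable points are repeated. Repetition also brings two paths to the same length. This proves 1, the first claim of 2, and the claims on sums and transposes. For $(Z,Z'')$, draw a path from $Z$ to $Z'$ and a path from $Z'$ to $Z''$, using the conditional laws of the two chains given their ends, and concatenate them. Constant paths give $\Delta$. A partial chain multiplied by a bounded non-negative function of its ends is again a partial chain.
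\end{proof}

A partial chain may overload its intermediate points by a large factor. The next two lemmas remove the overload at the cost of lengthening the paths.

\begin{lem}\label{lem:symmetric}
If a self-coupling $\rho$ is the end law of a partial chain and $\rho=\rho^t$, then $\rho\in\RR$.
\end{lem}
\begin{proof}
Let $\pi$ be the partial chain, on paths $z_0,\dots,z_N$ with $N\ge2$, and let $\pi_i\le m\mu$ be its marginals. Choose permutations $\theta_0,\dots,\theta_r$ of $\set{0,\dots,N}$ such that $\theta_0$ is the identity, $\theta_r$ is the transposition of $0$ and $N$, and each $\theta_s\circ\theta_{s-1}^{-1}$ transposes two consecutive integers $a_s$, $a_s+1$. Fix an integer $k\ge(N+1)m$ and put $t=1/(2k)$.

Define a measure on $(I^2)^{r+1}$ by adding, over $i=0,\dots,N$, the images of $t\pi$ under
\[
 (z_0,\dots,z_N)\longmapsto(z_{\theta_0(i)},\dots,z_{\theta_r(i)}),
\]
and then adding the image of the non-negative measure $\mu-t\sum_i\pi_i$ under $z\mapsto(z,\dots,z)$. Each marginal of this measure is $\mu$, because each $\theta_s$ is a permutation. At step $s$ a point either stays where it is or moves between $z_{a_s}$ and $z_{a_s+1}$. It therefore keeps a coordinate determined by the parity of $a_s$. By Proposition \ref{prop:basic}(1), the joint law of the first and last entries belongs to $\RR$. This law is
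\[
 \Delta+t(\rho+\rho^t-2\Delta)=\Big(1-\frac1k\Big)\Delta+\frac1k\,\rho .
\]

Now let $(Z,Z')$ have law $\rho$, and let $J$ be independent and uniform on $\set{1,\dots,k}$. Put $Z_j=Z'$ if $J\le j$ and $Z_j=Z$ otherwise. Every pair $(Z_{j-1},Z_j)$ has the law just displayed, and $(Z_0,Z_k)=(Z,Z')$. Proposition \ref{prop:basic}(2) finishes the proof.
\end{proof}

\begin{lem}\label{lem:dominate}
Let $\nu$ be the end law of a partial chain, and suppose that both of its marginals are at most $\mu$. For every integer $L\ge1$ there is $\rho'\in\RR$ with $\rho'\ge\frac{L}{L+1}\nu$.
\end{lem}
\begin{proof}
Choose a self-coupling $\rho\ge\nu$, by adding to $\nu$ the normalized product of the two marginal deficits if they are non-zero. Mark the part $\nu$ of $\rho$ as good and the part $\rho-\nu$ as bad, and glue $L$ marked copies in a row. We obtain points $W_0,\dots,W_L$ with law $\mu$, and a mark for each step $j=1,\dots,L$. The law of $(W_{j-1},W_j)$ restricted to the event that step $j$ is good is $\nu$.

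Take an independent index, uniform on $\set{0,\dots,L}$. For $j=L,L-1,\dots,1$ in turn, apply to it the transposition of $j-1$ and $j$ if step $j$ is good, and leave it alone otherwise. After each operation the index is still uniform and independent of the points and marks. So the points it selects before and after one operation form a self-coupling, equal to $(\nu+\nu^t)/(L+1)$ plus a non-negative measure bounded by $\Delta$. This self-coupling is symmetric, and it belongs to $\RR$ by Proposition \ref{prop:basic}(3) and Lemma \ref{lem:symmetric}.

Hence the joint law $\rho'$ of the initially and finally selected points belongs to $\RR$. If the initial index is $j-1$ and step $j$ is good, then the final index is $j$. Summing over $j$ gives $\rho'\ge\frac{L}{L+1}\nu$.
\end{proof}

\begin{remk}
Proposition \ref{prop:basic} and the two lemmas do not use the uniformity of the marginals of $\mu$. They hold, with the same proofs, for a probability measure on a product of two finite sets.
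\end{remk}

To compare another copula $D$ with $\G(C)$, we use a \emph{lift} of $D$. This is a self-coupling, the law of $Z=(X,Y)$ and $Z'=(X',Y')$, for which $(X,Y')\sim D$. Lifts exist by gluing.

\section{Implicit dependence in the wide sense}\label{sec:wide}

\begin{defn}
A copula is an \emph{implicit dependence copula in the wide sense} if it satisfies $\alpha=\beta$ for some functions $\alpha,\beta\colon I\to\R$ all of whose level sets are Lebesgue null.
\end{defn}

If $\alpha$ and $\beta$ are Borel, composing them with their common continuous distribution function makes them measure-preserving. So the only requirement that has been dropped is measurability.

We regard a set $F\subseteq I^2$ as the edge set of a bipartite graph. Its vertex set $\mathcal V$ is the disjoint union of two copies of $I$. Let $F^{(n)}$ be the set of pairs $(x_0,y_n)$ coming from paths in $\Gamma_n$ with all their points in $F$, and let $\widehat F=\bigcup_nF^{(n)}$. Thus $(x,y)\in\widehat F$ when $x$ and $y$ lie in the same connected component. If $F$ is compact, so is $F^{(n)}$, and if $F$ is $\sigma$-compact, so is $\widehat F$. Any set $\graph\set{\alpha=\beta}$ that contains $F$ also contains $\widehat F$.

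Define a $\sigma$-compact subgroup of $\R$ by
\[
 H=\Big\{\sum_{k\ge1}a_k2^{-k^2}\colon(a_k)\text{ is a bounded sequence of integers}\Big\}.
\]
The congruence $f(x)\equiv g(y)\pmod H$ is an equation $\alpha=\beta$ in our sense: compose $f$ and $g$ with a map that chooses one point of each coset of $H$. The following adaptation of Rosendal's argument \cite{Ros} shows that these equations are the only ones needed.

\begin{lem}\label{lem:normal}
For every $\sigma$-compact $F\subseteq I^2$ there are Borel functions $f,g\colon I\to I$ such that $\widehat F=\set{(x,y)\colon f(x)-g(y)\in H}$.
\end{lem}
\begin{proof}
Write $F$ as an increasing union of compact sets $K_1,K_2,\dots$, and give an edge $e$ the length $\min\set{j\colon e\in K_j}$. Let $d$ be the resulting graph distance on $\mathcal V$, with values in $\set{0,1,\dots,\infty}$. Each set $\set{d\le b}\subseteq\mathcal V^2$ is compact, being a finite union of compositions of compact relations. Let $(U_k)$ list a countable base of $\mathcal V$, each member infinitely often, and put
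\[
 \varphi_k(v)=\min\set{k,d(v,U_k)},\qquad\Phi(v)=\sum_{k\ge1}\varphi_k(v)2^{-k^2}\in I .
\]
These functions are Borel, since the sets $\set{v\colon d(v,U_k)\le b}$ are $\sigma$-compact.

If $d(v,v')<\infty$, then $|\varphi_k(v)-\varphi_k(v')|\le d(v,v')$ for all $k$, and so $\Phi(v)-\Phi(v')\in H$.

Conversely, suppose that $\Phi(v)-\Phi(v')=\sum a_k2^{-k^2}$ with bounded integers $a_k$. The integers $c_k=\varphi_k(v)-\varphi_k(v')-a_k$ are $O(k)$ and satisfy $\sum c_k2^{-k^2}=0$. Hence $2^{j^2}\sum_{k>j}c_k2^{-k^2}$ is an integer that tends to $0$ as $j\to\infty$. It follows that $c_k=0$ for large $k$, so $|\varphi_k(v)-\varphi_k(v')|\le b$ for some $b$ and all $k$. Taking $k>b$ with $v\in U_k$, we see that the compact set $\set{w\colon d(v',w)\le b}$ meets every neighbourhood of $v$. Therefore $d(v,v')\le b$.

Let $f$ and $g$ be the restrictions of $\Phi$ to the two copies of $I$.
\end{proof}

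\begin{thm}\label{thm:duality}
For all copulas $C$ and $D$,
\[
 \inf_{P\in\G(C)}\norm{\mu_P-\mu_D}_{TV}
 =\max\set{\mu_D^*\big(I^2\setminus\graph\set{\alpha=\beta}\big)\colon C\text{ satisfies }\alpha=\beta},
\]
where $\mu_D^*$ denotes outer measure. The maximum is attained by a congruence $f\equiv g\pmod H$ with $f$ and $g$ Borel. In particular, $D$ satisfies every equation satisfied by $C$ if and only if $D$ is in the total variation closure of $\G(C)$.
\end{thm}
\begin{proof}
Suppose that $C$ satisfies $\alpha=\beta$, and take a $\sigma$-compact $F\subseteq\graph\set{\alpha=\beta}$ with $\mu_C(F)=1$. Every $P\in\G(C)$ is concentrated on $\widehat F$. Hence
\[
 \mu_D^*\big(I^2\setminus\graph\set{\alpha=\beta}\big)\le1-\mu_D(\widehat F)\le\norm{\mu_P-\mu_D}_{TV}.
\]

For the other direction, let $\rho$ be a lift of $D$. Call a Borel set $B\subseteq I^2\times I^2$ \emph{linked} if $\rho|_B$ is the end law of a partial chain. Let $s$ be the supremum of $\rho(B)$ over linked sets.

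Apply Lemma \ref{lem:dominate} to $\rho|_B$ for a linked set $B$, and project to the coordinates $(x,y')$. This gives $P\in\G(C)$ such that $\mu_P$ and $\mu_D$ both dominate one measure of mass $\frac{L}{L+1}\rho(B)$. Therefore
\begin{equation}\label{eq:upper}
 \inf_{P\in\G(C)}\norm{\mu_P-\mu_D}_{TV}\le1-s .
\end{equation}

Finite unions of linked sets are linked, by Proposition \ref{prop:basic}(3). So there are linked sets $B_k$ increasing to a set $B_\infty$ with $\rho(B_\infty)=s$. Let $\eta$ be the restriction of $\rho$ to the complement of $B_\infty$. No non-zero partial chain has an end law of the form $h\eta$. Otherwise, for small $\delta>0$, the set $B=\set{h>\delta}\setminus B_\infty$ would have positive $\rho$-measure. Multiplication by $\one_B/h$ would show that $B$ is linked, and then $\rho(B\cup B_k)>s$ for large $k$.

Apply Lemma \ref{lem:kellerer} on $\Gamma_n$ to the maps $z_0,\dots,z_{2n}$, each with the measure $\mu_C$, and the map $(z_0,z_{2n})$ with the measure $\eta$. We have just excluded its first alternative. Taking unions over $n$, we obtain a $\mu_C$-null set $N$ and an $\eta$-null set $N'$ such that every path avoiding $N$ has its pair of ends in $N'$.

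Choose a $\sigma$-compact $F\subseteq I^2\setminus N$ with $\mu_C(F)=1$. Under $\rho$, both $Z=(X,Y)$ and $Z'=(X',Y')$ lie in $F$ almost surely. If also $(X,Y')\in\widehat F$, then these two edges are in the same component and are the ends of a path in $F$. Thus
\[
 \mu_D(\widehat F)\le\rho(N')\le\rho(B_\infty)=s .
\]
By Lemma \ref{lem:normal}, $\widehat F$ is the graph of a Borel congruence modulo $H$. The copula $C$ satisfies it, and $D$ violates it with probability at least $1-s$. Together with \eqref{eq:upper}, this proves the theorem.
\end{proof}

Borel equations correspond to the weaker topologies.

\begin{thm}\label{thm:borel}
For copulas $C$ and $D$, the following are equivalent.
\begin{enumerate}
\item $D$ satisfies every equation $f=g$, with $f$ and $g$ Borel, that $C$ satisfies.
\item $T_D\one_S=T_C\one_S$ for all $S\in\sigma_C$.
\item $D$ is in the uniform closure of $\G(C)$.
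\item $D$ is in the closure of $\G(C)$ for the modified Sobolev norm.
\end{enumerate}
\end{thm}
\begin{proof}
$4\Rightarrow3$ is clear.

$3\Rightarrow2$: If $C$ satisfies $\one_R=\one_S$, so does every $P\in\G(C)$. This means that $\mu_P(R\times S)=\lambda(R)=\lambda(S)$, a condition preserved by uniform limits.

$2\Rightarrow1$: The equation $f=g$ is the conjunction of the equations $\one_{\set{f\le q}}=\one_{\set{g\le q}}$ with $q$ rational.

$1\Rightarrow4$: Put $\mu=\mu_C$. Let $(Z,Z')$ have as its law a lift of $D$, and define $V\psi(z)=\mathbb{E}[\psi(Z')\mid Z=z]$. Every self-coupling has an operator of this kind. The Markov operator of the copula of $(X,Y')$ is obtained by applying it to functions of $y$ and then conditioning on $x$. By \eqref{eq:sobolev}, it therefore suffices to approximate $V\psi$ and $V^*\psi$ in $L^1(\mu)$, for finitely many bounded $\psi$ at once, using the operator of a member of $\RR$.

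Let $E_1$ and $E_2$ be the conditional expectations on $L^2(\mu)$ given $x$ and given $y$. Let $E$ be the conditional expectation given the $\sigma$-algebra $\mathscr I$ of sets that are $\mu$-almost equal both to some $R\times I$ and to some $I\times S$. With $U=E_1E_2E_1$, von Neumann's alternating projection theorem gives $U^n\to E$ strongly. The self-adjoint operator $U^n$ has a Markov kernel $K_n$ that resamples one coordinate at a time, so its self-coupling belongs to $\RR$. By condition 1, $\one_B(Z)=\one_B(Z')$ almost surely for $B\in\mathscr I$. Hence $EV=E$, and $V$ commutes with multiplication by bounded $\mathscr I$-measurable functions.

Let $\mathcal P=\set{B_i}$ be a finite Borel partition of $I^2$, and put
\[
 p_i=E\one_{B_i},\qquad q_{ij}=E(\one_{B_i}V\one_{B_j}).
\]
Then $\sum_jq_{ij}=p_i$ and $\sum_iq_{ij}=p_j$. If $E_{\mathcal P}$ is the conditional expectation given $\mathscr I$ and $\mathcal P$, then, with $0/0=0$,
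\begin{equation}\label{eq:compress}
 E_{\mathcal P}VE_{\mathcal P}\psi=\sum_{i,j}\one_{B_i}\frac{q_{ij}}{p_ip_j}E(\one_{B_j}\psi).
\end{equation}
For integers $m,n\ge1$ set
\[
 k_{ij}=\min\set{m,\frac{q_{ij}}{p_ip_j}},\qquad r_i=\min\set{1,\frac{p_i}{U^n\one_{B_i}}},
\]
with $r_i=1$ where its denominator vanishes. For $w\in I^2$ consider the measure
\[
 \sum_{i,j}(k_{ij}r_ir_j)(w)\ K_n(w,\cdot)|_{B_i}\otimes K_n(w,\cdot)|_{B_j}.
\]
For almost every $w$ both of its marginals are at most $K_n(w,\cdot)$. Indeed, $r_i\sum_jk_{ij}r_jU^n\one_{B_j}\le\sum_jk_{ij}p_j\le1$, and likewise with the roles of the indices exchanged. Complete it to a coupling of $K_n(w,\cdot)$ with itself by adding the normalized product of the deficits, and integrate over $w$ with respect to $\mu$. The result belongs to $\RR$ by Proposition \ref{prop:basic}(2). Its operator is $V'+V''$, where
\[
 V'\psi=\sum_{i,j}\one_{B_i}U^n\big[k_{ij}r_ir_j\,U^n(\one_{B_j}\psi)\big],\qquad
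 \norm{V''\psi}_1\le\norm{\psi}_\infty\Big(1-\int V'\one\,d\mu\Big).
\]

First let $n\to\infty$. Then $k_{ij}r_ir_j\to k_{ij}$ boundedly in measure, so $V'\psi\to\sum_{i,j}\one_{B_i}k_{ij}E(\one_{B_j}\psi)$ in $L^1$. As $m\to\infty$, this tends to \eqref{eq:compress} by dominated convergence. As $\mathcal P$ runs through the dyadic partitions, \eqref{eq:compress} tends to $V\psi$. The case $\psi=\one$ shows that $V''$ disappears in this iterated limit. The same argument, with $i$ and $j$ exchanged, applies to the adjoints.
\end{proof}

If $\sigma_C$ is non-atomic and $f,g$ are as in the last sentence of Theorem \ref{thm:source}, condition 2 says that $D$ satisfies $f=g$. So the Sobolev closure of $\G(C)$ is then the set of \emph{all} copulas concentrated on $\graph\set{f=g}$.

We can now prove the characterization.

\begin{thm}\label{thm:main}
For a copula $C$, the following are equivalent.
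\begin{enumerate}
\item $C$ is an implicit dependence copula in the wide sense.
\item $C$ satisfies $f\equiv g\pmod H$ for some Borel functions $f,g\colon I\to I$ under which every coset of $H$ has a null preimage.
\item Every copula in $\G(C)$ is singular.
\item For all $n\ge0$ and $\varepsilon>0$ there is a finite union $Q$ of closed dyadic squares with $\mu_C(Q)>1-\varepsilon$ and $\lambda^2(Q^{(n)})<\varepsilon$.
\end{enumerate}
Moreover, $C$ is an implicit dependence copula if and only if every copula in the uniform closure of $\G(C)$ is singular.
\end{thm}
\begin{proof}
$1\Rightarrow4$: Take a compact $K\subseteq\graph\set{\alpha=\beta}$ with $\mu_C(K)>1-\varepsilon$. Each vertical section of the compact set $K^{(n)}$ lies in a level set of $\beta$, so $\lambda^2(K^{(n)})=0$. Let $Q_m$ be the union of the closed dyadic squares of side $2^{-m}$ that meet $K$. By compactness, $Q_m^{(n)}$ decreases to $K^{(n)}$. Take $Q=Q_m$ with $m$ large.

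$4\Rightarrow3$: If $P\in\G_n(C)$, then $\mu_P(Q^{(n)})\ge1-(2n+1)\varepsilon$ while $\lambda^2(Q^{(n)})<\varepsilon$. Since $\varepsilon$ is arbitrary, $P$ is singular.

$3\Rightarrow2$: The total variation distance from $\Pi$ to $\G(C)$ is $1$. By Theorem \ref{thm:duality}, $C$ satisfies a Borel congruence $f\equiv g\pmod H$ whose graph is $\lambda^2$-null. Put
\begin{equation}\label{eq:cosets}
 R_t=f^{-1}(t+H),\qquad S_t=g^{-1}(t+H).
\end{equation}
Since $C$ satisfies $\one_{R_t}=\one_{S_t}$, we have $\lambda(R_t)=\lambda(S_t)$. Since $R_t\times S_t$ lies in the graph, both sets are null.

$2\Rightarrow1$: Choose one point of each coset.

For the last statement, suppose that $C$ satisfies $f=g$ with $f,g$ measure-preserving. By Theorem \ref{thm:borel}, the whole uniform closure is concentrated on the $\lambda^2$-null set $\graph\set{f=g}$. If there are no such $f,g$, then $\sigma_C$ has an atom $S$ by Theorem \ref{thm:source}. Let $T_C\one_S=\one_R$, and define a copula $D$ by
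\[
 \mu_D=\mu_C|_{R^c\times S^c}+\lambda(S)^{-1}\lambda^2|_{R\times S}.
\]
Suppose that $T_C\one_{S'}=\one_{R'}$. Modulo null sets, either $S\subseteq S'$ and $R\subseteq R'$, or $S\cap S'=R\cap R'=\emptyset$. In both cases $D$ satisfies $\one_{R'}=\one_{S'}$. By Theorem \ref{thm:borel}, the non-singular copula $D$ is in the uniform closure of $\G(C)$.
\end{proof}

The functions in condition 2 are not asserted to preserve Lebesgue measure.

\begin{cor}\label{cor:dichotomy}
The set $\G(C)$ is dense in the set of all copulas, in total variation, if and only if $\alpha$ is almost everywhere constant in every equation $\alpha=\beta$ satisfied by $C$. If $\sigma_C$ is trivial, then either $\G(C)$ is dense in this sense or all its members are singular.
\end{cor}
\begin{proof}
If $\G(C)$ is dense, then $\Pi$ satisfies every equation of $C$, and Fubini's theorem shows that $\alpha$ is almost everywhere constant.

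If it is not dense, Theorem \ref{thm:duality} gives a Borel congruence satisfied by $C$ but not by every copula. The sets \eqref{eq:cosets} then have $\lambda(R_t)=\lambda(S_t)<1$ for all $t$, so the corresponding $\alpha$ is not almost everywhere constant. Also $S_t\in\sigma_C$. When $\sigma_C$ is trivial, all these sets are therefore null, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Extreme copulas and copulas with fractal support}\label{sec:applications}

A copula is \emph{extreme} if it is not the midpoint of two distinct copulas. By the totally atomic example in \cite{PSS}, the next theorem fails for Borel equations.

\begin{thm}\label{thm:extreme}
If $C$ is extreme, then every copula in $\G(C)$ is singular. Hence $C$ is an implicit dependence copula in the wide sense.
\end{thm}
\begin{proof}
We first recall why $\mu_C$ is concentrated on a graph without cycles; see \cite{HW,BC}. A cycle has distinct vertices $x_1,y_1,\dots,x_k,y_k$ in $\mathcal V$, with $k\ge2$, and edges $(x_i,y_i)$ and $(x_{i+1},y_i)$, where $x_{k+1}=x_1$. It lies in one of countably many boxes $\prod_iA_i\times\prod_iB_i$, in which the $A_i$ are disjoint closed rational intervals and so are the $B_i$.

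Apply Lemma \ref{lem:kellerer} to the $2k$ edge maps on such a box, each with the measure $\mu_C$. Under the first alternative, let $\xi$ be the sum of the laws of the $(x_i,y_i)$ minus the sum of the laws of the $(x_{i+1},y_i)$. These laws live on disjoint rectangles, so $\xi\ne0$ and $|\xi|\le m\mu_C$. The marginals of $\xi$ vanish, and the measures $\mu_C\pm\xi/m$ contradict extremality. So the second alternative holds for every box. After removing countably many null sets, we find a $\sigma$-compact $F$ without cycles and with $\mu_C(F)=1$.

Suppose that some $P\in\G_n(C)$ is not singular. By restricting its chain, we get a non-zero partial chain $\pi$, on paths in $F$, under which the law of $(x_0,y_n)$ is absolutely continuous. By Fubini's theorem, $\lambda^2$-almost all of $\widehat F$ comes from the countably many components of positive measure. We may thus assume that $\pi$ lives on a single component, which is a tree. Choose a root, and let $p$ send each vertex to its parent and the root to itself. Balls about the root in the graph distance are $\sigma$-compact, so $p$ has a Borel graph and is Borel.

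A walk from $x_0$ to $y_n$ in the tree visits their nearest common ancestor. Hence there are $i$, $j$ and one vertex $v$ in the list $x_0,y_0,\dots,x_n,y_n$ such that
\[
 v=p^i(x_0)=p^j(y_n)
\]
on a set of positive $\pi$-measure. For $\lambda^2$-almost every $(x,y)$ with $p^i(x)=p^j(y)$, the common value is one of the countably many atoms of the image of $\lambda$ under $p^i$. So the law of $v$ under $\pi$ has an atom. This is impossible, since that law is bounded by a multiple of $\lambda$.
\end{proof}

A small support also forces an equation. Let $h_m(C)$ be the Shannon entropy of the masses that $C$ gives to the squares of the regular $m\times m$ grid, and put
\[
 s(C)=\liminf_{m\to\infty}\frac{h_m(C)}{\log m}.
\]
This number is at least $1$ and at most the lower box dimension of the support of $\mu_C$.

\begin{prop}\label{prop:dimension}
The absolutely continuous part of any $P\in\G_n(C)$ has mass at most $(2n+1)(s(C)-1)$. Consequently, $C$ is an implicit dependence copula in the wide sense if $s(C)=1$, and in particular if its support has lower box dimension one.
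\end{prop}
\begin{proof}
In a chain for $P$, replace each of $x_0,y_0,\dots,x_n,y_n$ by the grid interval containing it, indicated by a bar. Each of these has conditional entropy $h_m(C)-\log m$ given the preceding one. So
\[
 \Ent(\bar y_n\mid\bar x_0)\le(2n+1)(h_m(C)-\log m).
\]
Suppose that $\mu_P\ge t\nu$, where $\nu$ is a probability measure with density at most $b$. Under $\nu$ this conditional entropy is at least $\log(m^2/b)-\log m$. Conditional entropy is non-negative and concave in the joint law, so $\Ent(\bar y_n\mid\bar x_0)\ge t\log(m/b)$. Dividing by $\log m$ gives $t\le(2n+1)(s(C)-1)$. Truncating the density of the absolutely continuous part proves the bound, and Theorem \ref{thm:main} gives the rest.
\end{proof}

\begin{exam}
An equation in the wide sense need not leave any trace on Borel implicit graphs. Fix $0<\varepsilon<1$, choose primes $p_r\ge r^2/\varepsilon$, and let $G_r=(\Z/p_r\Z)^r$. Mixed radix expansions identify $(I,\lambda)$ with the group $\prod_{r\ge1}G_r$ and its Haar measure. Let $X$ be uniform and define $Y$ digit by digit:
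\[
 Y_r=X_r+(u_r,\,u_rv_r,\,\dots,\,u_rv_r^{\,r-1}).
\]
Here the $u_r$ and $v_r$ are uniform modulo $p_r$, independent of each other and of $X$. The increments are the small-bias vectors of \cite{AGHP}. Let $C$ be the copula of $(X,Y)$.

For $m=|G_1|\cdots|G_r|$, at most $m\,p_1^2\cdots p_r^2=m^{1+o(1)}$ grid squares have positive mass. So $s(C)=1$, and $C$ is an implicit dependence copula in the wide sense.

The characters of the group are eigenfunctions of $T_C$. A non-trivial $r$-th component contributes to the eigenvalue the probability that a non-zero polynomial of degree less than $r$ vanishes at $v_r$. This factor is at most $\varepsilon/r$. Thus $T_C$ is compact on $L^2$, and the maximal correlation of $X$ and $Y$ is at most $\varepsilon$. If $f$ and $g$ are measure-preserving, then the functions $e^{2\pi ikg}$ are orthonormal, so
\[
 \big|\mathbb{E}\,e^{2\pi ik(g(Y)-f(X))}\big|\le\norm{T_Ce^{2\pi ikg}}_2\to0 \qquad (k\to\infty).
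\]
Averaging over $k$ gives $\mu_C(\graph\set{f=g})=0$.
\end{exam}

We turn to the self-similar copulas of \cite{FNR}. Let $A=[a_{ij}]$ be a $k\times\ell$ \emph{transformation matrix} with $k,\ell\ge2$. Its entries are non-negative and sum to one, and no row or column vanishes. Subdivide the $x$-axis repeatedly in the proportions $\sum_ja_{ij}$, and the $y$-axis in the proportions $\sum_ia_{ij}$. This gives $x$ the digits $i_1,i_2,\dots$ and $y$ the digits $j_1,j_2,\dots$. The invariant copula $C_A$ is the one under which the pairs $(i_r,j_r)$ are independent with law $A$.

Join $i$ to $j$ when $a_{ij}>0$, and let $N$ be the number of components of this bipartite graph. In the terminology of \cite{Sum}, $N\ge2$ means that $A$ is disjointly decomposable by at least two invariant pairs. Let $f_A(x)$ and $g_A(y)$ be the sequences of components containing the digits of $x$ and of $y$. We regard them as real numbers through a fixed Borel injection.

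\begin{thm}\label{thm:selfsimilar}
For every transformation matrix $A$ with $k,\ell\ge2$ there is $n$ such that $\G_n(C_A)=\G(C_A)$ is the set of all copulas satisfying $f_A=g_A$. In particular, if $N=1$, then every copula belongs to $\G_n(C_A)$. The following are equivalent: $N\ge2$; $C_A$ is an implicit dependence copula; $C_A$ is an implicit dependence copula in the wide sense.
\end{thm}
\begin{proof}
The copula $C_A$ satisfies $f_A=g_A$, and hence so does every member of $\G(C_A)$.

Regard $A$ as a probability measure on the edges of its graph. Consider the self-coupling in which two edges are conditionally independent given their common component. It is symmetric. It is also the end law of a partial chain, because there are finitely many edges and any two in one component are joined by a path. By Lemma \ref{lem:symmetric} and the remark in Section \ref{sec:chains}, it is the end law of a chain, say on paths with $2n_0$ steps.

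Use an independent copy of this chain for each digit. We obtain a chain for $C_A$ on $\Gamma_{n_0}$. Under its end law $\rho_0$, the two points have the same component sequence and are conditionally independent given it.

Now let $D$ satisfy $f_A=g_A$, and let $(Z,Z')$ have as its law a lift of $D$. Then $Z$ and $Z'$ have the same component sequence. Draw $W$ from $\mu_{C_A}$ conditioned on this sequence, conditionally independently of $(Z,Z')$. Both $(Z,W)$ and $(W,Z')$ have law $\rho_0$. Concatenating the two chains as in Proposition \ref{prop:basic}(2) gives $D\in\G_{2n_0}(C_A)$.

If $N\ge2$, the component sequence is non-degenerate and i.i.d., so the Borel functions $f_A$ and $g_A$ have null level sets. This is the case treated in \cite[Theorem 5.5]{Sum}. If $N=1$, they are constant. Then $\Pi\in\G(C_A)$, and Theorem \ref{thm:main} rules out implicit dependence in the wide sense.
\end{proof}

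For Borel equations, the necessity of $N\ge2$ also follows from the tensorization of maximal correlation \cite{Wit}. The preceding example shows that maximal correlation cannot decide the question for arbitrary functions.

\begin{exam}
Let $q\ge3$, and let $A$ be the $q\times q$ matrix with $a_{ij}=1/(2q)$ when $j-i\equiv0$ or $1\pmod q$, and $a_{ij}=0$ otherwise. Here $N=1$, so $C_A$ is not an implicit dependence copula in the wide sense. This family shows that our conditions are sharp in three respects.
\begin{enumerate}
\item Ordinary products cannot replace generalized ones in Theorem \ref{thm:main}. Under $C_A*C_A^t*\cdots*C_A$, with $2n+1$ factors, the digit differences modulo $q$ are i.i.d. Their first Fourier coefficient has modulus $\cos^{2n+1}(\pi/q)\ne0$, so they are not uniform. By the law of large numbers, all these products are singular.
\item No bound on the number of factors is possible. Under any $P\in\G_n(C_A)$, all digit differences lie in $\set{-n,\dots,n+1}$ modulo $q$. So every member of $\G_n(C_A)$ is singular when $q>2n+2$.
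\item The dimension one in Proposition \ref{prop:dimension} cannot be raised. The support of $C_A$ has box dimension $1+\log2/\log q$, which tends to $1$ as $q\to\infty$.
\end{enumerate}
\end{exam}

\begin{thebibliography}{99}
\bibitem{AGHP} N. Alon, O. Goldreich, J. H{\aa}stad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures Algorithms} 3 (1992), 289--304.
\bibitem{AR} J. Ansari and L. R\"uschendorf. Sklar's theorem, copula products, and ordering results in factor models. \emph{Depend. Model.} 9 (2021), 267--306.
\bibitem{BGMS} M. Beiglb\"ock, M. Goldstern, G. Maresch and W. Schachermayer. Optimal and better transport plans. \emph{J. Funct. Anal.} 256 (2009), 1907--1927.
\bibitem{BC} S. Bianchini and L. Caravenna. On the extremality, uniqueness and optimality of transference plans. \emph{Bull. Inst. Math. Acad. Sin. (N.S.)} 4 (2009), 353--454.
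\bibitem{CS} W. Chamnan and S. Sumetkijakan. Characterization of pre-idempotent copulas. \emph{Depend. Model.} 11 (2023), doi:10.1515/demo-2023-0106.
\bibitem{DO} W. F. Darsow and E. T. Olsen. Characterization of idempotent 2-copulas. \emph{Note Mat.} 30 (2010), 147--177.
\bibitem{DKQS} F. Durante, E. P. Klement, J. J. Quesada-Molina and P. Sarkoci. Remarks on two product-like constructions for copulas. \emph{Kybernetika} 43 (2007), 235--244.
\bibitem{DS} F. Durante and C. Sempi. \emph{Principles of Copula Theory}. CRC Press, 2015.
\bibitem{FNR} G. A. Fredricks, R. B. Nelsen and J. A. Rodr\'iguez-Lallena. Copulas with fractal supports. \emph{Insurance Math. Econom.} 37 (2005), 42--48.
\bibitem{GK} P. G\'acs and J. K\"orner. Common information is far less than mutual information. \emph{Problems Control Inform. Theory} 2 (1973), 149--162.
\bibitem{HW} K. Hestir and S. C. Williams. Supports of doubly stochastic measures. \emph{Bernoulli} 1 (1995), 217--243.
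\bibitem{Kel} H. G. Kellerer. Duality theorems for marginal problems. \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 399--432.
\bibitem{KT} J. Kittrell and T. Tsankov. Topological properties of full groups. \emph{Ergodic Theory Dynam. Systems} 30 (2010), 525--545.
\bibitem{Lin} J. Lindenstrauss. A remark on extreme doubly stochastic measures. \emph{Amer. Math. Monthly} 72 (1965), 379--382.
\bibitem{Pan} P. Panyasakulwong. \emph{Generalized Factorizability of Certain Implicit Dependence Copulas}. Master's thesis, Chulalongkorn University, 2020.
\bibitem{PSS} T. Printechapat, T. Santiwipanont and S. Sumetkijakan. Extremality and factorizability of Markov operators. \emph{J. Math. Anal. Appl.} 491 (2020), 124361.
\bibitem{PS} T. Printechapat and S. Sumetkijakan. Factorizable non-atomic copulas. \emph{Statist. Probab. Lett.} 143 (2018), 86--94.
\bibitem{Ros} C. Rosendal. Cofinal families of Borel equivalence relations and quasiorders. \emph{J. Symbolic Logic} 70 (2005), 1325--1340.
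\bibitem{Sum} S. Sumetkijakan. Supports of implicit dependence copulas. arXiv:1606.07602, 2016.
\bibitem{Wit} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28 (1975), 100--113.
\bibitem{YSSS} N. Yanpaisan, T. Santiwipanont, M. Scherer and S. Sumetkijakan. Tau-rho equality and other dependence measures of a subclass of factorizable copulas. arXiv:2608.19608, 2026.
\end{thebibliography}

\end{document}
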